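# A short proof of oracle efficiency for adaptive debiased machine learning using linear perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive debiased machine learning (ADML) removes the first-order bias of an estimator within a model chosen from the data. Its main guarantee, due to van der Laan, Carone, Luedtke and van der Laan, is that the estimator is asymptotically linear, regular and efficient for an oracle projection parameter. The existing proof passes through an analysis of loss-based projections and imports regularity from Le Cam's asymptotic theory. We give a self-contained proof of the full statement under a subset of its hypotheses. We replace a local alternative by a perturbation that is linear in the density, under which the characteristic function of the estimator can be computed directly. No log-likelihood expansion, contiguity theory or joint central limit theorem is needed. Linear perturbations also give short proofs of the decomposition of the model approximation error and of the guarantees for the original target, with no use of the Hessian of the risk.

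***Keywords—*** debiased machine learning, model selection, regular estimator, superefficiency, Hellinger distance

## 1. Introduction

Treatment effects and many other scientific targets are smooth real-valued functionals of an unknown distribution. Debiased machine learning estimates such targets at the root-$n$ rate and attains the efficiency bound of a model fixed in advance (Bickel et al., 1993). When that model is large, the bound can be too large to be useful. Selecting a smaller model from the data can reduce the variance, but it puts the validity of inference in question (Leeb and Pötscher, 2005).

The ADML framework of van der Laan, Carone, Luedtke and van der Laan (2023), hereafter VCLV, identifies what survives selection. Suppose that the learned model approaches a fixed oracle model containing the truth. An estimator debiased within the learned model is then regular and efficient for the parameter defined by projection onto the oracle model. This is Theorem 5 of VCLV, and their Theorem 3 is the accompanying decomposition of the model approximation error. All numbering refers to the March 2026 version.

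The theorem has an algebraic part, which adds three negligible remainders, and a probabilistic part, which determines the law of the estimator under local alternatives. For the second part, VCLV cite the result that efficient estimators are regular. The standard proof of that result combines local asymptotic normality, a bivariate central limit theorem, and Le Cam's first and third lemmas (van der Vaart, 1998, Chapters 6, 7 and 25).

### 1.1. Contributions

Our arguments use one device: perturbations of a density $p$ that have the form $(1+tb)p$.

1. We prove the main theorem of VCLV in full (Theorem 2). The algebraic part is the same as theirs. The probabilistic part is reduced to two applications of the Cauchy–Schwarz inequality and the computation of one characteristic function. The only result on weak convergence that we use is Lévy's continuity theorem.
2. We prove their decomposition of the model approximation error (Theorem 1). Its principal application requires that the working influence function have mean zero under the truth. VCLV obtain this from a representation of that function as a derivative of the loss. Under a moment condition, we obtain it from the constancy of the working parameter on a line segment.
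3. We derive their guarantees for the original target (Theorem 3). Under the log-likelihood loss, efficiency in the oracle model follows from a comparison of two Kullback–Leibler divergences.

The ingredients are classical, and our contribution is the shorter argument. Linear perturbations with bounded scores are standard (Rieder, 1994; van der Vaart, 1998, Chapter 25). Luedtke and Chung (2024) and Chen, Kennedy and Balakrishnan (2026) use a Hellinger bound to extend a pathwise derivative from a dense set of scores to all scores. We apply that idea to the sampling distribution of an estimator. The segment argument rests on the convexity of level sets of risk minimizers (Osband, 1985; Gneiting, 2011). Appendix A discusses further literature.

Section 2 fixes the setting, Section 3 treats the model approximation error, and Section 4 gives the large-sample results. Complete proofs are in Appendices B and C. The main theorem requires only Section 2, Section 4.1 and Appendix C.1.

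## 2. The ADML framework

### 2.1. Preliminaries

All distributions are dominated by a $\sigma$-finite measure $\mu$, and lowercase letters denote densities. We write $Pf=\int f\,dP$ and let $L_0^2(P)$ be the mean-zero subspace of $L^2(P)$. The Hellinger distance is $H(P,Q)=\|\sqrt p-\sqrt q\|_{L^2(\mu)}$.

A path $t\mapsto Q_t$ with $Q_0=P$ is *regular* with *score* $s\in L_0^2(P)$ if
$$
\frac{\sqrt{q_t}-\sqrt p}{t}\longrightarrow \tfrac12 s\sqrt p\quad\text{in }L^2(\mu)\text{ as }t\to0. \tag{1}
$$
The *tangent space* $T_{\mathcal M}(P)$ is the closure of the set of scores of regular paths in $\mathcal M$. As in VCLV, it is assumed to be linear. A model is *nonparametric* if this space is $L_0^2(P)$ at each of its points. A parameter is *pathwise differentiable* at $P$ with *efficient influence function* (EIF) $D\in T_{\mathcal M}(P)$ if its derivative at $t=0$ along every regular path in $\mathcal M$ is $P(Ds)$.

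For $b\in L_0^2(P)$, the *linear perturbation* of $P$ in direction $b$ has density $(1+tb)p$, for those $t$ that make this nonnegative. It satisfies (1) with $s=b$. This follows from dominated convergence, since $|\sqrt{1+x}-1|\le|x|$ for $x\ge-1$. Bounded directions admit all small $t$, and they are dense in $L_0^2(P)$ by truncation and centering.

The data $O_1,\dots,O_n$ are independent draws from $P_0$, with empirical distribution $P_n$. The symbols $\langle\cdot,\cdot\rangle$, $\|\cdot\|$, $E_0$ and $o_p$ refer to $P_0$. A regular path $t\mapsto P_{0,t}$ through $P_0$ and a number $h$ define the *local alternative* $P_{0,h/\sqrt n}$.

We adopt the definitions of VCLV for estimators. An estimator $\widehat\psi_n$ of a parameter $\Phi$ is *$P_0$-regular* over a model if, for each regular path in the model, $\sqrt n\{\widehat\psi_n-\Phi(P_{0,h/\sqrt n})\}$ has a limit law under $P_{0,h/\sqrt n}$ that is free of $h$. It is *$P_0$-efficient* if $\widehat\psi_n=\Phi(P_0)+P_nD+o_p(n^{-1/2})$, where $D$ is the EIF of $\Phi$ at $P_0$.

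### 2.2. Working and oracle parameters

Let $\Psi$ be a real-valued parameter on a convex nonparametric model $\mathcal M_{\rm np}$. We consider three submodels: a data-dependent *working model* $\mathcal M_n$, a fixed *oracle model* $\mathcal M_0\ni P_0$, and a *union model* $\mathcal M_{n,0}\supseteq\mathcal M_n\cup\mathcal M_0$.

Given a loss $\ell$, let $\Pi_nP$, $\Pi_0P$ and $\Pi_{n,0}P$ minimize the risk $Q\mapsto P\ell(\cdot,Q)$ over these models. Minimal risks are taken to be finite. The projection parameters are
$$
\Psi_n=\Psi\circ\Pi_n,\qquad \Psi_0=\Psi\circ\Pi_0,\qquad \Psi_{n,0}=\Psi\circ\Pi_{n,0}.
$$
Their EIFs at $P$ relative to $\mathcal M_{\rm np}$, when they exist, are denoted by $D_{n,P}$, $D_{0,P}$ and $D_{n,0,P}$. Two conditions make the construction meaningful.

- **(A1)** *Proper loss:* each $P\in\mathcal M_{\rm np}$ minimizes $Q\mapsto P\ell(\cdot,Q)$ over $\mathcal M_{\rm np}$.
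- **(A2)** *Well-defined projections:* for each $P\in\mathcal M_{\rm np}$ and each of the three submodels, a risk minimizer exists, and all minimizers give the same value of $\Psi$.

Condition (A1) is a standing assumption of VCLV. Condition (A2) is their invariance condition, which they state for $\mathcal M_0$ and use for all three models. The two conditions imply that
$$
\Psi_0=\Psi\ \text{ on }\mathcal M_0,\qquad \Psi_{n,0}=\Psi\ \text{ on }\mathcal M_{n,0}. \tag{2}
$$

## 3. The model approximation error

The cost of working in $\mathcal M_n$ is $\Psi_n(P_0)-\Psi_0(P_0)$. The analysis of this quantity is deterministic, so we fix a realization of $\mathcal M_n$ and put $P_{n,0}=\Pi_nP_0$.

A *loss score* is a derivative $f=\frac{d}{dt}\ell(\cdot,Q_t)|_{t=0}$ along a regular path in $\mathcal M_n$ through $P_{n,0}$. As in VCLV, this derivative commutes with expectation: $\frac{d}{dt}P\ell(\cdot,Q_t)|_{t=0}=Pf$ for $P\in\{P_0,P_{n,0}\}$. Let $\mathcal S_n$ be the closed linear span of the loss scores in $L^2(P_{n,0})$.

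The decomposition below, like the original, integrates $D_{n,0,P_{n,0}}$ and, in case (i), arbitrary elements of $\mathcal S_n$ against $P_0$. It therefore presupposes that these integrals are well defined and finite. The integrands are specified only up to $P_{n,0}$-null sets, so this includes $P_0\ll P_{n,0}$.

**Theorem 1** (Decomposition of the approximation error). *Assume (A1) and (A2), and let $\Psi_{n,0}$ be pathwise differentiable at $P_{n,0}$. Suppose that either*

*(i) $\bar D$ is any element of $\mathcal S_n$; or*

*(ii) $\Psi_n$ is pathwise differentiable at $P_{n,0}$, $dP_0/dP_{n,0}\in L^2(P_{n,0})$, and $\bar D=D_{n,P_{n,0}}$.*

*Then $\Psi_n(P_0)-\Psi_0(P_0)=B_{n,0}+R_{n,0}$, where*
$$
\begin{aligned}
B_{n,0}&=(P_{n,0}-P_0)(D_{n,0,P_{n,0}}-\bar D),\\
R_{n,0}&=\Psi_{n,0}(P_{n,0})-\Psi_{n,0}(P_0)+P_0D_{n,0,P_{n,0}}.
\end{aligned}
$$

Case (i) is Theorem 3 of VCLV. We use the same first-order condition as they do and add a justification for passing to the closed span. Case (ii) reaches their principal choice of $\bar D$ directly. It trades their smoothness conditions on the loss for one moment condition on a density ratio.

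The term $R_{n,0}$ is the remainder of a first-order expansion of $\Psi_{n,0}$. The term $B_{n,0}$ is controlled by a product of two approximation errors, since the Cauchy–Schwarz inequality gives
$$
|B_{n,0}|\le\sqrt2\,H(P_{n,0},P_0)\,\|D_{n,0,P_{n,0}}-\bar D\|_{L^2(P_{n,0}+P_0)}.
$$

## 4. Large-sample theory

### 4.1. Inference for the oracle parameter

Let $\Psi_n$ and $\Psi_0$ be pathwise differentiable at $P_0$, and write $\sigma_0^2=\|D_{0,P_0}\|^2$. We impose the following conditions on an estimator $\widehat\psi_n$.

- **(B1)** *Debiasing in the working model:* $\widehat\psi_n=\Psi_n(P_0)+(P_n-P_0)D_{n,P_0}+o_p(n^{-1/2})$.
- **(B2)** *Empirical process term:* $(P_n-P_0)(D_{n,P_0}-D_{0,P_0})=o_p(n^{-1/2})$.
- **(B3)** *Approximation error:* $\Psi_n(P_0)-\Psi_0(P_0)=o_p(n^{-1/2})$.

These are Conditions (C1), (C3) and (C4) of VCLV. We need neither their conditions on the loss and the union model nor their (C2), which they also observe is unused. Theorem 1 offers a way to verify (B3), but it plays no part in the proof of the next result.

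**Theorem 2** (Main theorem; VCLV, Theorem 5). *Assume (B1) and (B2).*

*(i) The estimator satisfies $\widehat\psi_n=\Psi_n(P_0)+(P_n-P_0)D_{0,P_0}+o_p(n^{-1/2})$.*

*(ii) If (B3) also holds, then*
$$
\widehat\psi_n=\Psi_0(P_0)+P_nD_{0,P_0}+o_p(n^{-1/2}). \tag{3}
$$
*Moreover, under sampling from any local alternative in $\mathcal M_{\rm np}$, including $P_0$ itself,*
$$
\sqrt n\{\widehat\psi_n-\Psi_0(P_{0,h/\sqrt n})\}\rightsquigarrow N(0,\sigma_0^2). \tag{4}
$$
*Thus $\widehat\psi_n$ is asymptotically linear, regular and efficient for $\Psi_0$ at $P_0$, relative to $\mathcal M_{\rm np}$.*

The difficulty in (4) is that (B1)–(B3) concern sampling from $P_0$ alone. A local alternative may have a singular part, and $D_{0,P_0}$ need not be integrable under it.

A bounded linear perturbation has neither defect. Its $n$-sample likelihood ratio has a bounded second moment, so negligible terms remain negligible. That ratio is also a product, so the characteristic function of a sample mean factors. Finally, every local alternative is close to such a perturbation in total variation, uniformly over large $n$. Appendix C.1 carries out these three steps.

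### 4.2. Inference for the original target

By (2), the oracle parameter and the original target agree on $\mathcal M_0$, so Theorem 2 transfers to $\Psi$. The statement on efficiency in $\mathcal M_0$ uses one more condition.

- **(A3)** *Smooth projection:* each linear perturbation of $P_0$ in a bounded direction lies in $\mathcal M_{\rm np}$ for small $t$, and its risk minimizers over $\mathcal M_0$ can be chosen to form a regular path.

This is Condition (A4)(iii) of VCLV, applied to the linear perturbations that their proofs take to lie in $\mathcal M_{\rm np}$.

**Theorem 3** (Consequences for the original target). *Assume (A1), (A2) and (B1)–(B3).*

*(i) The estimator satisfies $\widehat\psi_n=\Psi(P_0)+P_nD_{0,P_0}+o_p(n^{-1/2})$ and is $P_0$-regular for $\Psi$ over $\mathcal M_0$.*

*(ii) Let $\Psi$ have EIF $D_{\mathcal M,P_0}$ at $P_0$ relative to a model $\mathcal M\subseteq\mathcal M_{\rm np}$. Under any local alternative in $\mathcal M$ with score $s$,*
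$$
\sqrt n\{\widehat\psi_n-\Psi(P_{0,h/\sqrt n})\}\rightsquigarrow N\big(h\langle s,D_{0,P_0}-D_{\mathcal M,P_0}\rangle,\ \sigma_0^2\big).
$$

*(iii) If $\ell(\cdot,Q)=-\log q$ and (A3) holds, then $\widehat\psi_n$ is $P_0$-efficient for $\Psi$ relative to $\mathcal M_0$.*

These are the conclusions of Theorems 6 and 7 of VCLV. In particular, the estimator is superefficient relative to $\mathcal M$ whenever $\sigma_0<\|D_{\mathcal M,P_0}\|$. In part (iii), Condition (A3) takes the place of their characterizations of the EIF, which assume either a Hessian inner product or that every stationary point of the risk is a minimizer.

## 5. Conclusion

Given the high-level conditions of VCLV, oracle regularity and efficiency follow from a calculation under bounded linear perturbations and a density argument. None of the results above requires a formula for the oracle influence function. Such formulas remain useful for constructing estimators and for verifying (B1)–(B3) for particular selection procedures. We have not revisited those tasks.

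## References

Aradillas Fernández, A., Chernozhukov, V., Cinelli, C., Klaassen, S., Newey, W., Spindler, M., Teichert-Kluge, J. and Vijaykumar, S. (2026). Pragmatic DML with AI-learned representations. arXiv:2610.01935.

Behnen, K. and Neuhaus, G. (1975). A central limit theorem under contiguous alternatives. *Annals of Statistics* 3, 1349–1353.

Bickel, P. J., Klaassen, C. A. J., Ritov, Y. and Wellner, J. A. (1993). *Efficient and Adaptive Estimation for Semiparametric Models.* Johns Hopkins University Press.

Chen, Y., Kennedy, E. H. and Balakrishnan, S. (2026). On the equivalence between Neyman orthogonality and pathwise differentiability. arXiv:2603.15817.

Gneiting, T. (2011). Making and evaluating point forecasts. *Journal of the American Statistical Association* 106, 746–762.

Leeb, H. and Pötscher, B. M. (2005). Model selection and inference: facts and fiction. *Econometric Theory* 21, 21–59.

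Luedtke, A. and Chung, I. (2024). One-step estimation of differentiable Hilbert-valued parameters. *Annals of Statistics* 52.

Oosterhoff, J. and van Zwet, W. R. (1975). A note on contiguity and Hellinger distance. Report SW 36/75, Mathematisch Centrum, Amsterdam.

Osband, K. (1985). *Providing Incentives for Better Cost Forecasting.* PhD thesis, University of California, Berkeley.

Rieder, H. (1994). *Robust Asymptotic Statistics.* Springer.

van der Laan, L., Carone, M., Bibaut, A., Kallus, N. and Luedtke, A. (2025). Automatic debiased machine learning for functionals of nonparametric M-estimands. arXiv:2501.11868.

van der Laan, L., Carone, M., Luedtke, A. and van der Laan, M. (2023). Adaptive debiased machine learning using data-driven model selection techniques. arXiv:2307.12544, revised March 2026.

van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge University Press.

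Waagepetersen, A., Risom, A., Hansen, N. R. and Lundborg, A. R. (2026). Outcome-adapted automatic debiased machine learning. arXiv:2607.03351.

## Appendix A. Further related work

*Inference with learned models.* Van der Laan et al. (2025) develop the Hessian Riesz representation for functionals of general M-estimands. Aradillas Fernández et al. (2026) and Waagepetersen et al. (2026) study linear functionals of a regression with learned representations. The former obtain efficiency by identifying the influence function and citing the classical theory. We know of no later work that shortens the proof of the general ADML theorem.

*Limits under local alternatives.* The limit (6) below is a classical consequence of Le Cam's third lemma, and we claim no novelty for its statement. Behnen and Neuhaus (1975) bypass that lemma by truncation, for sums of independent variables under contiguous alternatives. Oosterhoff and van Zwet (1975) relate contiguity of product measures to Hellinger distance. Bounding the second moment of a likelihood ratio is also a standard way to transfer negligibility between measures. We apply that bound only to the linear perturbation, where the moment is explicit.

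## Appendix B. Proofs for Section 3

**Proof of Theorem 1.** Write $Q=P_{n,0}$ and $r=dP_0/dQ$. Since $QD_{n,0,Q}=0$, and both $Q$ and $P_0$ lie in $\mathcal M_{n,0}$, equation (2) gives
$$
B_{n,0}+R_{n,0}=\Psi(Q)-\Psi(P_0)+(P_0-Q)\bar D=\Psi_n(P_0)-\Psi_0(P_0)+(P_0-Q)\bar D.
$$
It remains to show that $(P_0-Q)\bar D=0$. Both cases use the fact that $Q$ minimizes two risks over $\mathcal M_n$: the $P_0$-risk by definition, and the $Q$-risk by (A1).

*Case (i).* Both risks are stationary at $Q$, so $P_0f=Qf=0$ for every loss score $f$. These equalities extend to $\mathcal S_n$ provided both functionals are continuous there. For $Q$ this is immediate. For $P_0$, dominated convergence gives $P_0f=\lim_kQ\{f\min(r,k)\}$ for every $f\in\mathcal S_n$. A pointwise limit of continuous linear functionals on a Banach space is continuous, by the Banach–Steinhaus theorem.

*Case (ii).* The risk is linear in the sampling distribution. Hence $Q$ also minimizes the risk under $Q_t=(1-t)Q+tP_0\in\mathcal M_{\rm np}$, for $0\le t\le1$. By (A2), $\Psi_n(Q_t)=\Psi(Q)$ on this segment. The segment is the linear perturbation of $Q$ in direction $r-1\in L_0^2(Q)$. Differentiating from the right at $t=0$ gives
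$$
0=Q\{D_{n,Q}(r-1)\}=(P_0-Q)D_{n,Q}.
$$

To justify the one-sided derivative, we extend the segment to a regular path. Because $\mathcal M_{\rm np}$ is nonparametric, it contains regular paths $Q^k_t$ through $Q$ whose scores converge to $r-1$. Choose $t_k\downarrow0$ so that the error in (1) for the $k$th path is at most $1/k$ when $0<|t|\le t_k$. Setting $Q_t=Q_t^k$ for $t_{k+1}<-t\le t_k$ gives a two-sided path with score $r-1$. ∎

## Appendix C. Proofs for Section 4

### C.1. Proof of Theorem 2

Write $D=D_{0,P_0}$. Adding (B1) and (B2) gives part (i). Adding (B3) and using $P_0D=0$ gives (3), which is the definition of efficiency. It remains to prove (4).

We first note that, for any distributions $Q,\widetilde Q$ and any complex-valued statistic $F$ of $n$ independent observations with $|F|\le1$,
$$
|E_QF-E_{\widetilde Q}F|\le 2H(Q^{\otimes n},\widetilde Q^{\otimes n})\le2\sqrt n\,H(Q,\widetilde Q). \tag{5}
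$$
The first inequality is Cauchy–Schwarz applied to $|f-g|=|\sqrt f-\sqrt g|(\sqrt f+\sqrt g)$, where $f$ and $g$ are the product densities. The second holds because $1-H^2/2=\int\sqrt{fg}$ is multiplicative over products, and $(1-x)^n\ge1-nx$ on $[0,1]$.

Let $Q_n=P_{0,h/\sqrt n}$ come from a path with score $s$. Put
$$
Z_n=\sqrt n\{\widehat\psi_n-\Psi_0(P_0)\},\qquad S_n=\sqrt n\,P_nD,
$$
so that $Z_n-S_n=o_p(1)$ by (3). Fix $u\in\mathbb R$ and a bounded $b\in L_0^2(P_0)$. For large $n$, let $\widetilde Q_n$ be the distribution with density $(1+b/\sqrt n)p_0$. It need not belong to the model.

*Step 1: replace the alternative.* By (5), and by (1) for each of the two paths,
$$
\big|E_{Q_n}e^{iuZ_n}-E_{\widetilde Q_n}e^{iuZ_n}\big|\le2\sqrt n\,H(Q_n,\widetilde Q_n)\longrightarrow\|hs-b\|.
$$

*Step 2: discard the remainder.* The likelihood ratio $\prod_{j\le n}\{1+b(O_j)/\sqrt n\}$ has second moment $(1+\|b\|^2/n)^n\le e^{\|b\|^2}$ under $P_0$. By Cauchy–Schwarz and bounded convergence,
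$$
\big|E_{\widetilde Q_n}(e^{iuZ_n}-e^{iuS_n})\big|^2\le e^{\|b\|^2}E_0\big|e^{iu(Z_n-S_n)}-1\big|^2\longrightarrow0.
$$

*Step 3: compute.* By independence and $P_0b=P_0D=0$, we have $E_{\widetilde Q_n}e^{iuS_n}=(1+c_n/n)^n$, where
$$
c_n=P_0\Big[n\big(e^{iuD/\sqrt n}-1-iuD/\sqrt n\big)+b\sqrt n\big(e^{iuD/\sqrt n}-1\big)\Big].
$$
The integrand is bounded in modulus by $u^2D^2/2+|ubD|$ and converges pointwise to $-u^2D^2/2+iubD$. Hence
$$
E_{\widetilde Q_n}e^{iuS_n}\longrightarrow e^{iu\langle b,D\rangle-u^2\sigma_0^2/2}.
$$

Combining the three steps with $|e^{ix}-e^{iy}|\le|x-y|$ gives
$$
\limsup_{n\to\infty}\Big|E_{Q_n}e^{iuZ_n}-e^{iuh\langle s,D\rangle-u^2\sigma_0^2/2}\Big|\le(1+|u|\sigma_0)\,\|hs-b\|.
$$
The left side does not involve $b$, and bounded directions are dense, so it is zero. By Lévy's continuity theorem, pointwise convergence of characteristic functions to the characteristic function of a law implies weak convergence to that law. Therefore, under $Q_n$,
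$$
Z_n\rightsquigarrow N\big(h\langle s,D\rangle,\sigma_0^2\big). \tag{6}
$$
Pathwise differentiability gives $\sqrt n\{\Psi_0(Q_n)-\Psi_0(P_0)\}\to h\langle s,D\rangle$. Subtracting this from (6) proves (4). ∎

### C.2. Proof of Theorem 3

Again write $D=D_{0,P_0}$. Part (i) follows from (3) and (4), because $\Psi_0=\Psi$ on $\mathcal M_0$. For part (ii), use $\Psi_0(P_0)=\Psi(P_0)$ and subtract
$$
\sqrt n\{\Psi(P_{0,h/\sqrt n})-\Psi(P_0)\}\longrightarrow h\langle s,D_{\mathcal M,P_0}\rangle
$$
from (6).

For part (iii), equation (2) shows that $D$ represents the derivative of $\Psi$ along regular paths in $\mathcal M_0$. It therefore suffices to prove that $D\in T_{\mathcal M_0}(P_0)$. Let $\pi$ be the orthogonal projection onto this space.

Fix a bounded $b\in L_0^2(P_0)$ and let $P_{0,t}$ have density $(1+tb)p_0$. Let $Q_t\in\mathcal M_0$ be the path of risk minimizers in (A3), with score $v$. Each $Q_t$ minimizes the Kullback–Leibler divergence from $P_{0,t}$, given by
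$$
K(P,Q)=\int k(p,q)\,d\mu,\qquad k(x,y)=x\log(x/y)-x+y\ge0.
$$
Since $P_0\in\mathcal M_0$, we have $Q_0=P_0$ and
$$
K(P_{0,t},Q_t)\le K(P_{0,t},P_0). \tag{7}
$$

The function $k$ is homogeneous of degree one, and $k(x,y)=\frac12(x-y)^2\{1+o(1)\}$ as $x,y\to1$. By (1), there is a sequence $t\to0$ along which $(q_t/p_0-1)/t\to v$ almost surely under $P_0$. Divide (7) by $t^2$ and pass to the limit along this sequence. Fatou's lemma on the left and bounded convergence on the right give $\|b-v\|^2\le\|b\|^2$. Because $v\in T_{\mathcal M_0}(P_0)$, this says that $\|v\|^2\le2\langle\pi b,v\rangle$. Hence $\|v\|\le2\|\pi b\|$.

By (A2) and (2), $\Psi_0(P_{0,t})=\Psi(Q_t)=\Psi_0(Q_t)$. Differentiating at $t=0$ gives
$$
|\langle D,b\rangle|=|\langle D,v\rangle|\le2\|D\|\,\|\pi b\|.
$$
The inequality between the outer terms extends by continuity to every $b\in L_0^2(P_0)$. Taking $b=D-\pi D$ gives $\|D-\pi D\|^2=0$, so $D\in T_{\mathcal M_0}(P_0)$. ∎
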